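# Batched Entity Resolution for Arbitrary Entity Sizes: Tight Progressive Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error-free oracle receives at most $b$ records and reveals which of them match. We ask how close one sequence of queries, chosen with knowledge of the true entities, can stay to the largest possible number of discovered matches at every budget. Balzotti et al. gave an optimal sequence when all entity sizes are $1$ modulo $b-1$. We remove this condition. For every dataset and every $b$, a linear-time scan attains at least $9/10$ of the optimum at all budgets, and it is optimal under their condition. The constant $9/10$ is best possible, with equality for $b=3$ and $b=7$. As $b$ grows, the best achievable factor is $1-2/b+\Theta(b^{-3/2})$, and the scan has a guarantee of this form.

## I. Batched Entity Resolution at Every Budget

Entity Resolution (ER) groups the records that describe the same object. In the batched model of Balzotti, Firmani, Gagliardelli and Simonini [1], an oracle clusters up to $b$ records per call, and further matches follow by transitivity. The process may stop at any time, so every prefix of the query sequence should discover many matches.

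Progressive methods are measured against an ideal sequence built from the ground truth. For pairwise queries, this sequence resolves the entities from largest to smallest [2]. For batches, different budgets can call for incompatible choices. Balzotti et al. give such an example for $b=5$ [1, Thm. II.1]. They also prove that a greedy sequence is optimal at all budgets if every entity size is $1$ modulo $b-1$ [1, Thm. II.4]. For other datasets their reference sequence has no guarantee, and we know of none in later work.

We determine what is lost when the condition is dropped. As in their theorem, the oracle makes no errors, only matches are counted, and sequences may depend on the ground truth.

**Contributions.** In this setting we give:

- A sequence that attains $9/10$ of the optimum at every budget, for all entity sizes and batch sizes, and is optimal under the condition of [1].
- A proof that $9/10$ is best possible, and that optimal sequences can fail to exist for every $b\ge3$.
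- The best factor for large batches, $1-2/b+\Theta(b^{-3/2})$.
- An exact expression for the minimum number of queries that discover all matches.

**Paper organization.** Section II states the main theorem and proves the negative results. Section III describes the scan and analyzes it for large batches. Section IV proves the factor $9/10$. Section V reviews related work, and Section VI concludes.

## II. Preliminaries and theoretical results

This section describes what a given budget can achieve and then shows how budgets conflict.

### A. Problem Definition

A dataset $R$ is partitioned into entities. We discard singletons and write $n_1\ge n_2\ge\dots\ge2$ for the entity sizes and $N$ for their sum. A *match edge* is a pair of records of one entity. A *batch* is a set of at most $b$ records, where $b\ge2$.

For a sequence $Q$ of batches, $\mathit{Match}_{Q_t}$ counts the match edges that follow by transitivity from its first $t$ batches (from all of them if there are fewer). Let $\mathrm{Opt}(t)=\max_Q \mathit{Match}_{Q_t}$.

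**Definition 1.** A sequence $Q$ is *$\rho$-competitive* if $\mathit{Match}_{Q_t}\ge\rho\,\mathrm{Opt}(t)$ for all $t$. We denote by $\rho_b$ the largest $\rho$ for which every dataset has a $\rho$-competitive sequence.

A $1$-competitive sequence is called *$b$-optimal* in [1]. Put $d=b-1$. Congruences are modulo $d$ unless stated otherwise. A size $n$, or an entity of that size, is *exact* if $n\equiv1$. This is the condition $r_b^{rec}(n)=1$ of [1], since the recursion defining $r_b^{rec}$ preserves residues and ends in $\{1,\dots,d\}$. Finally, let
$$\gamma_b=\frac{(\sqrt{2b}-1)^2}{b(b-1)}=\frac2b-\frac{2\sqrt2}{b^{3/2}}+O(b^{-2}).$$

**Theorem II.1.** *Given $b\ge2$ and the entities of any dataset, the algorithm Scan of Section III builds in linear time a sequence that is*
$$\max\{9/10,\ 1-\gamma_b\}\text{-competitive},$$
*and $b$-optimal if all entities are exact. Moreover, $\rho_b<1$ for every $b\ge3$, and*
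$$\min_b\rho_b=\rho_3=\rho_7=\frac9{10},\qquad \rho_b=1-\frac2b+\Theta(b^{-3/2})\quad(b\to\infty).$$

This combines Theorems II.3, III.1 and IV.1 below.

### B. Profiles and the Minimum Number of Queries

**Definition 2.** Consider integers $y_1\ge\dots\ge y_r\ge2$ with $y_i\le n_i$, viewed as the sizes of $r$ *clusters*. A *block* is an inclusion-minimal nonempty set of clusters whose total size is exact. The list, together with $\nu$ disjoint blocks, is a *$t$-profile* if
$$Y:=\sum_i y_i\le td+\nu. \tag{1}$$
Its *value* is $V=\sum_i\binom{y_i}2$.

Every block has at least $b$ records, so $\nu\le t$ and $Y\le tb$.

**Lemma II.1.** *$\mathrm{Opt}(t)$ is the largest value of a $t$-profile.*

*Proof.* Fix $t$ batches. They split each entity $e$ into known classes $C$. Put $y_e=1+\sum_C(|C|-1)\le|e|$. At most $\binom{y_e}2$ edges of $e$ have been discovered.

Form the bipartite *incidence graph*, which joins a batch $q$ to an entity $e$ when $|q\cap e|\ge2$, and delete its isolated vertices. We have $y_e-1\le\sum_q(|q\cap e|-1)$, summed over the neighbors of $e$. A component with $\tau$ batches and $k$ entities has at least $\tau+k-1$ edges. Hence its entities satisfy
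$$\sum_e y_e\le k+\tau b-(\tau+k-1)=\tau d+1. \tag{2}$$
If equality holds, the component contains a block. Summing over components and sorting gives a $t$-profile.

Conversely, list some clusters one after another. Then $\tau$ windows of length $b$, each sharing one record with the next, resolve the first $\tau d+1$ records. Apply this to each block, and then to all remaining clusters together. By (1), $t$ batches suffice. ∎

Taking $y_i=n_i$ for all $i$ replaces the two bounds of [1, Thm. II.2] by an identity.

**Theorem II.2.** *Let $\nu^*$ be the largest number of disjoint blocks among the entities. The minimum number of batches that discover all matches is $\lceil(N-\nu^*)/(b-1)\rceil$.*

We use two consequences of convexity. First, list the records by entity, largest first, and let $F(p)$ count the match edges among the first $p$ records. No set of $p$ records spans more, so
$$F(td+1)\le\mathrm{Opt}(t)\le F(tb).$$
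Second, view a cluster of size $y$ as $y-1$ *merges*, worth $1,2,\dots,y-1$ edges. A batch makes at most $d$ merges. Let $H_n(k)$ be the largest value of $k$ merges in clusters of size at most $n$. It is attained by filling one cluster after another.

### C. Limits on Every Sequence

**Lemma II.2.** *Let $T=2k+1\ge3$ and $16T^2\le b$. There is a dataset on which every sequence misses either a fraction $1/(7T^2)$ of $\mathrm{Opt}(k+1)$ or a fraction $\frac2b(1-O(1/T))$ of $\mathrm{Opt}(T)$.*

*Proof.* Put $u=b/T\ge16T$, $\alpha=\lceil(k+1)u\rceil$ and $\beta=b-\alpha$. Take $T$ large entities of size $\alpha$ and $T$ small entities of size $\beta$. Pairing them resolves everything in $T$ batches.

Consider any sequence at time $T$, with $y_e$ and the incidence graph as above. If $Y\le Tb-(T-2)$, then at least $(T-2)(\beta-T)$ edges are missing, out of at most $T\alpha^2$. Both $\alpha$ and $\beta-T$ equal $\frac b2(1+O(1/T))$, so the second alternative holds.

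Otherwise $Tb-Y\le T-3$. Then no vertex was isolated, and (2) gives at least $Y-Td\ge3$ components. In a component with $\tau$ batches, both $\tau b$ and the total entity size exceed $\sum y_e$ by an amount between $0$ and $T-3$. But for $0<j<T$,
$$|j\beta-\tau b|\ge u\,|jk-\tau T|-T\ge u-T>T,$$
because $\gcd(k,T)=1$. Hence at most one component has no large entity. So some component has $j$ large entities with $0<j<T$.

Let $\tau$ of the first $k+1$ batches lie in this component. Since $\gcd(k+1,T)=1$, we have $\tau T\ne j(k+1)$. Replacing the component by the union of all others if necessary, assume $\tau T<j(k+1)$. Then $\tau b\le j\alpha-u$.

Thus, at time $k+1$, the large entities contribute at most $T\alpha-u$ to $Y$. Also $Y\le(k+1)b\le T\alpha$. We claim that at this time
$$2V=(\alpha-1)Y-\sum_e y_e(\alpha-y_e)\le(\alpha-1)(T\alpha-u/3).$$
This is clear if $Y\le T\alpha-u/3$. Otherwise the small entities contribute more than $2u/3$ to $Y$. Each of them has $y_e(\alpha-y_e)\ge\frac\alpha2\min\{y_e,u\}$, so the subtracted sum is at least $\alpha u/3$.

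Finally, $(k+1)d+1\ge T\alpha-3T/2$ gives $2\,\mathrm{Opt}(k+1)\ge(\alpha-1)(T\alpha-3T)$. The missing fraction is at least $(u/3-3T)/(T\alpha)\ge1/(7T^2)$. ∎

**Theorem II.3.** *We have $\rho_b<1$ for all $b\ge3$, $\rho_3,\rho_7\le9/10$, and $\rho_b\le1-2/b+O(b^{-3/2})$.*

*Proof.* Let $n=2b-1$ and take sizes $n+1,n$. If the larger entity is incomplete after three batches, at most $H_n(3d)=F(3d+1)-2$ edges are known. Otherwise, the profile after four batches has $y_1=n+1$ and $\nu\le1$, hence at most $n-2$ further records. Its value is at most $2\binom n2-(n-3)$, while $\mathrm{Opt}(4)\ge2\binom n2$. Thus $\rho_b<1$. For $b=3$ the two ratios are at most $13/15$ and $18/20$.

For $b=7$, take sizes $3,3,2,2,2,2$. Then $\mathrm{Opt}(1)=6$ and $\mathrm{Opt}(2)=10$. A ratio above $9/10$ forces both triples into the first batch, and the second batch then adds at most three edges.

For the last claim, apply Lemma II.2 with the largest odd $T\le\sqrt b/4$, noting that $1/(7T^2)>2/b$. ∎

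## III. Proposed approach: Scan

The greedy sequence of [1] does not reach $9/10$. For $b=5$ and sizes $3,3,2,2$, it starts with one triple and two records of the other, and finds $7$ of the $8$ edges attainable with two batches. We use overlapping windows instead.

### A. Creating Batches

Scan lists the records by entity, largest first, and keeps a pointer $p$, initially $1$. All matches among the first $p$ records are known, and record $p$ is never the last of its entity. Each step uses the first applicable rule.

- **(P)** Suppose records $p,\dots,p+b$ exist and lie in entities of one size $s$ dividing $b$. Query the $b/s$ entities following the current one, move them in front of it, and increase $p$ by $b$.
- **(W)** Query records $p,\dots,p+d$, and stop if this reaches the end of the list. Increase $p$ by $b$ if record $p+d$ is the last of its entity, and by $d$ otherwise.

The sorted order is changed in three situations, all with $b\le9$.

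- **(O1)** If $b\ge4$, $n_2$ is exact, $b<n_2\le17$ and $n_1=n_2+1$, place the first entity just after those of size $n_2$.
- **(O2)** If $b=5$ and the sizes begin $3,3,2,2$, begin with $3,2,3,2$. If $b=9$ and they begin $5,5,5,4,4,4$, begin with $5,4,5,4,5,4$.
- **(O3)** If $b=7$, wait until the pointer first rests on the first record of an entity of size $4$. Then arrange the incomplete entities of sizes $4$ and $3$ as $4,3,4,3,\dots$, followed by the unpaired ones.

With counting sort and a linked list of entities, this takes $O(|R|)$ time.

### B. Marks and Offsets

A step is *full* if it increases $p$ by $b$. It then *marks* the last entity it completes. After $t$ steps with $a$ marks, $p=td+1+a$.

As entities are completed in list order, let the *offset* $z$ be the number of marks minus the number of records in completed entities, reduced modulo $d$. It starts at $0$, and rule (P) leaves it unchanged. A window ends at a position congruent to $1+a$. So when (W) completes an entity of size $n$:

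- if $z-n\equiv-1$, the entity is marked and the offset becomes $0$;
- otherwise the offset becomes $z-n$.

Thus $0\le z\le d-2$ for $d\ge2$. When the offset becomes $0$, the pointer rests on the first record of the next entity.

**Lemma III.1.** *Let $d\ge2$, let $\sigma$ be exact, and suppose $j$ completed entities of size $\sigma$ are unmarked.*

1. *The number $j$ is at most the offset just before these entities, so $j\le d-2$. If $j\ge1$, some completed entity larger than $\sigma$ is not exact.*
2. *If $\sigma=b$, then $j\le1$, and $j=0$ while the pointer is in an entity of size $b$.*

*Proof.* The entities of size $\sigma$ are consecutive. Each unmarked one lowers a positive offset by one. A positive offset requires an earlier non-exact entity, which is larger in each of our orders.

A window that starts in an earlier entity cannot complete an entity of size $b$. While the pointer is in an entity of size $b$ and another follows, (P) applies. So only the last one completed can be unmarked. ∎

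Call a time $t$ before termination *regular* if, for some $m$, the completed entities have sizes $n_1,\dots,n_{m-1}$ and the current entity has size $s=n_m$. Let the pointer be at its $x$-th record, $1\le x<s$. The number $A=A(t)$ of edges found by Scan then satisfies
$$A=\sum_{i<m}\binom{n_i}2+\binom x2,\qquad td=\sum_{i<m}n_i+x-1-a. \tag{3}$$

**Lemma III.2.** *At a regular time $t$, every $t$-profile with $V>A$ has $r\ge m$ and*
$$V-A\le\bigl(m-1-a-(r-\nu)\bigr)(y_m-1).$$

*Proof.* If $r<m$, then $V\le A$. Otherwise compare merges index by index. The profile has at most $td-(r-\nu)$ merges, and Scan has $td+1+a-m$. A merge made only by the profile has index $i\ge m$ and is worth at most $y_m-1$. A merge made only by Scan has index $i\le m$ and is worth at least $y_m$. ∎

### C. Exact Sizes and Large Batches

**Theorem III.1.** *Scan is $b$-optimal if all entities are exact. For $b\ge10$, it is $(1-\gamma_b)$-competitive on every dataset.*

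*Proof.* If all entities are exact, the order is unchanged and every completed entity is marked. So $a=m-1$, and Lemma III.2 excludes $V>A$.

For $b\ge10$ the order is also unchanged, so $A\ge F(td+1)$. Take an optimal $t$-profile and put $k=Y-td-1$. We may assume $k\ge1$, and (1) gives $\nu\ge k+1$. Delete the last $k$ records of the profile. The value that remains is at most $A$.

Suppose the first affected cluster has size $u$ and loses $v\ge1$ records. The later clusters hold $g=k-v$ records and $Z\le g(u-1)/2$ edges. The deletion loses $Z+v(2u-v-1)/2$ edges. With $B=\max\{u,b\}$, we claim
$$Y-g\ge(v+1)B+g(b-1).$$
For $u\le b$, this follows from $Y\ge\nu b$. For $u>b$, at most $g/b$ blocks lie within the later clusters, and each other block has an earlier or affected cluster of size at least $u$. This gives $Y-g\ge(v+1+g-g/b)u$, which suffices.

Now $V\ge Z+(Y-g)(u-1)/2$. The resulting bound on the relative loss increases with $Z$, so
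$$\frac{V-A}V\le\frac{g+v(2u-v-1)/(u-1)}{gb+(v+1)B}\le\max\left\{\frac1b,\ \frac{v(2B-v-1)}{(v+1)B(B-1)}\right\}.$$
The second term is at most $\gamma_B$, since
$$\frac{v(2B-v-1)}{v+1}=2B+1-(v+1)-\frac{2B}{v+1}\le(\sqrt{2B}-1)^2.$$
The case $v=1$, $B=b$ shows $1/b\le\gamma_b$. Finally, $\gamma_b$ decreases for $b\ge2$, as its logarithmic derivative $\frac2{2b-\sqrt{2b}}-\frac1b-\frac1{b-1}$ is negative. ∎

For $b\le9$ we have $\gamma_b\ge\gamma_9>1/10$, so the next section covers these batch sizes.

## IV. The factor 9/10

**Theorem IV.1.** *Scan is $9/10$-competitive for every $b\ge2$ and every dataset.*

For $b=2$ all sizes are exact. Fix $b\ge3$ and suppose there is a counterexample. Choose a dataset and a $t$-profile with $A<\frac9{10}V$ and with $t$ as small as possible. Then $9(V-A)>A$. We first remove some special situations and then use a single weighting inequality.

### A. Reductions

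*1) The time may be assumed regular.* Only (O1)–(O3) create irregular times.

Under (O1), put $n=n_2$. Until the moved entity is complete, $A=H_n(td)$. So $V>A$ requires $y_1=n+1$. This size is not exact, and hence the profile has at most $td-1$ merges. The last two merges of Scan are worth at least $2d-1\ge5$ together. Therefore
$$V\le n+H_n(td-2)\le A+n-5.$$
Also $td>n$, so $A\ge\binom n2+6\ge9(n-5)$, where the last step is $n^2-19n+102\ge0$. This is a contradiction.

Under (O2), the irregular times are $t=1$ for $b=5$ and $t=1,2$ for $b=9$. There $A=4,16,32$, while $F(tb)=4,16,33$.

Under (O3), the pointer is in an entity of size $4$ at every irregular time, and each step since the rearrangement has found exactly nine edges. Enlarge all entities of sizes $2$ and $3$ to size $4$, and append many more of that size. Scan behaves identically up to the rearrangement and then also finds nine edges per step. The optimum does not decrease. We obtain a counterexample with the same $t$, now regular.

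*2) The current entity is small.* Lemma III.2 and $A\ge(m-1)\binom s2$ give $m\ge2$ and $9(y_m-1)>\binom s2$. As $2\le y_m\le s$, it follows that
$$s\le17,\qquad 9(y_i-1)\ge s\quad\text{for } i\le m. \tag{4}$$

*3) We have $m\ge3$.* If $m=2$, Lemma III.2 forces $a=0$ and $r=\nu$. So $n=n_1$ is not exact, while every $y_i$ is. Hence $n\ge4$ and $V\le H_{n-1}(n+x-1)$.

For $x=n-2$ and $x=n-1$, this bound is $2\binom{n-1}2+1$ and $2\binom{n-1}2+3$ respectively, and neither exceeds $A$. For $x\le n-3$, it gives $V-A\le2x+2-n\le x-1$. But
$$A\ge\binom{x+3}2+\binom x2=9(x-1)+(x-3)(x-4)\ge9(x-1).$$

*4) We have $b\ge4$.* For $b=3$, the marked entities are the completed ones of odd size, and blocks are single odd clusters. Hence
$$\sum_i\lfloor y_i/2\rfloor\le t=\sum_{i<m}\lfloor n_i/2\rfloor+\frac{x-1}2.$$
Let $\kappa=2\lceil s/2\rceil-1\le s$ and
$$\psi(y)=\binom y2-\kappa\lfloor y/2\rfloor=2\lfloor y/2\rfloor\bigl(\lceil y/2\rceil-\lceil s/2\rceil\bigr).$$
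This function is nonpositive for $y\le s$. For $y\ge s$ it is nonnegative and nondecreasing. So $\sum_i\psi(y_i)\le\sum_{i<m}\psi(n_i)$, which yields $2(V-A)\le(x-1)(s-x)$. Since $m\ge3$ and $2\le s\le17$,
$$18(V-A)-2A\le(x-1)(9s-10x)-2s(s-1)\le\frac{(9s-10)^2}{40}-2s(s-1)\le0.$$

From now on $t$ is regular, $d\ge3$, $m\ge3$, and (4) holds.

### B. A Weighting Inequality

Let $\lambda\in\{s-1,s\}$ and $\phi(y)=y(10\lambda+9-9y)$. Call the indices $i<m$ the *head*. Define the weights
$$w_i=\begin{cases}10n_i(n_i-1-\lambda)+\phi(y_i),&i<m,\\ \phi(y_i),&i\ge m.\end{cases}$$
Add the nonpositive quantity $10\lambda(Y-\nu-td)$ to $20A-18V$ and substitute (3). This gives
$$20A-18V\ \ge\ \sum_i w_i-10\lambda\nu+10\lambda a-10(x-1)(\lambda-x). \tag{5}$$
It suffices to show that the right side is nonnegative. Each block *costs* $10\lambda$, which we charge to its clusters. Each marked entity earns a *bonus* of $10\lambda$. The *credit* of a cluster is its weight minus its charge plus its bonus.

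Cluster $i$ is *whole* if $y_i=\max\{n_i,s\}$, and *cut* otherwise. Put
$$\chi(n,y)=\phi(y)-\phi(n)=(n-y)\bigl(9(n+y-1)-10\lambda\bigr).$$
By (4), $\chi(n,y_i)\ge0$ whenever $i\le m$ and $n\ge\max\{s,y_i\}$. In the head, therefore,
$$w_i=n_i(n_i-1)+\chi(n_i,y_i)\ge n_i(n_i-1).$$
If cluster $i$ is cut and $n_i>s$, then $\chi(n_i,y_i)=\chi(n_i,n_i-1)+\chi(n_i-1,y_i)$ gives
$$w_i\ge n_i(n_i-1)+18(n_i-1)-10\lambda. \tag{6}$$

For $\lambda=s$, the term subtracted last in (5) is at most $10\lfloor(s-1)^2/4\rfloor$, and $w_m=s(s+9)+\chi(s,y_m)$. Clusters with $i>m$ can then be ignored, because $\phi(y)-10s=(y-1)(10s-9y)\ge0$ for $2\le y\le s$.

### C. The Size $s$ Is Not Exact and $s\ge6$

Take $\lambda=s$. Charge $10s$ to each cluster of exact size and $5s$ to every other cluster. This covers all blocks.

A cut cluster of exact size has $y\ge4$. For $n\ge s$ and $4\le y<n$, concavity in $y$ and $6\le s\le17$ give
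$$\chi(n,y)\ge\min\{8s-18,\ (s-4)(27-s)\}\ge5s.$$
So cluster $m$ has credit at least $s(s+4)$. It remains to find credit $2s(s-6)$ in the head, because
$$2s(s-6)+s(s+4)\ge10\lfloor(s-1)^2/4\rfloor.$$
This is an equality for $s=6$, and it follows from $s^2-6s-5\ge0$ for $s\ge7$.

A head entity of size $n$ has credit at least $n(n-1)-5s$, unless it is exact and unmarked. In that case the bound is $n(n-1)-10s$. These bounds are at least $s(s-6)\ge0$, except for unmarked entities of an exact size $\sigma\in\{s+1,s+2\}$. If there are none, any two head entities suffice.

Otherwise one such entity has credit at least $s(s-9)$. By Lemma III.1, a larger non-exact entity has credit at least $s^2-2s+2$. Together they give $2s(s-6)+s+2$.

A further credit can be negative only if $s\le8$, so that $\sigma\le10$. By Lemma III.1, a second unmarked entity of size $\sigma$ needs $\sigma>b$ and $d\ge4$. This forces $(\sigma,d)=(9,4)$, and there is no third. The second has credit at least $72-80=-8$, which the surplus $s+2$ covers.

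### D. The Size $s$ Is Exact

Here $s\ge b\ge4$. Take $\lambda=s$. Charge $10s$ to every cut cluster and every whole cluster of size $s$. Cluster $m$ has credit at least $s(s-1)$, so the head must supply
$$K=10\lfloor(s-1)^2/4\rfloor-s(s-1)\le\tfrac12(3s^2-8s+5).$$
We have $K\le2s(s-3)$, directly for $s=4$ and from $(s-5)(s+1)\ge0$ otherwise. A head entity of size $s$ has credit at least $s(s-1)$ if it is marked, and at least $s(s-11)$ if not.

Let $h$ entities be larger than $s$. The blocks not yet paid for consist of whole entities among these. Let $L$ be the total credit of the $h$ entities after paying for those blocks. By (6), a cut one of size $n$ has credit at least $n(n-1)-2s$. We need three bounds.

**(a)** *If $h=1$, then $L\ge n_1(n_1-1)+\min\{0,\ 18(n_1-1)-20s\}$.* If the entity is cut, use (6). If it is whole and forms a block, it is exact and hence marked.

**(b)** *If $b\ge5$, then $L\ge hs(s-3)$, even without bonuses.* Charge a whole entity $4s$ if its size is $s+1$, $10s$ if it is exact, and $6s$ otherwise. This suffices, because $2(s+1)\equiv4\not\equiv1$. Exact sizes above $s$ are at least $s+4$, so each credit is at least $s(s-3)$.

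**(c)** *If $b=4$ and $h\ge2$, then $L\ge2s^2-3s+2$.* Charge whole entities of residues $0,1,2$ the amounts $0,10s,5s$. All $h$ credits are nonnegative, and size $s+1$ gives at least $s(s-4)$. There are three possibilities.

- Some exact entity above $s$ is unmarked. It gives at least $s^2-5s+6$, and a larger non-exact one gives at least $s^2+2s+12$.
- There is no such entity, and $n_1\ge s+2$. Every size from $s+2$ upward then gives at least $s^2+s+2$, so two entities give at least $s^2+s+2+s(s-4)$.
- We have $n_1=n_2=s+1$. The second entity is marked, so $L\ge2s(s-4)+10s$.

Let $j$ head entities of size $s$ be unmarked. Suppose $j=0$. If $h\ge2$, then $L\ge2s(s-3)\ge K$. If $h\le1$, two head entities each give at least $s(s-1)$.

Now suppose $j\ge1$. Lemma III.1 gives $h\ge1$, $s>b$ and $j\le d-2$. If $h=1$, then $n_1\ge s+2$, since otherwise (O1) applies and $t$ is irregular.

If $s\ge11$, or if $s\in\{9,10\}$ and $j=1$, the unmarked entities contribute at least $s(s-11)$. Moreover, $L\ge2s(s-3)$ for $h\ge2$, and $L\ge s^2+s+20$ for $h=1$. The total exceeds $K$ by at least $\frac12(3s^2-26s-5)$ or $\frac12(s-5)(s-7)$, respectively. Both are positive.

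Only $(b,s,j)=(4,7,1)$ and $(5,9,2)$ remain. They require $L\ge76$ and $L\ge124$. In both cases the offset after the $h$ larger entities is $d-2$.

- If $h=1$, then $n_1\equiv2$. So $n_1\ge11$ or $n_1\ge14$, and (a) gives $110$ or $182$.
- If $b=4$ and $h\ge2$, then (c) gives $79$.
- If $b=5$ and $h\ge2$, then (b) suffices unless $h=2$ and neither entity is marked. In that case $n_1+n_2\equiv2$, so the pair is not a block. Each of the two has credit at least $72$ if cut, $66$ if whole and exact, and $90$ otherwise. Thus $L\ge132$.

### E. The Size $s$ Is Not Exact and $s\le5$

Take $\lambda=s-1$. The term subtracted last in (5) is at most $\theta=0,0,10,20$ for $s=2,3,4,5$. Since $V>A$, we have $Y>td+1+a$, so $\nu\ge2$.

A *unit* is one of the $\nu$ blocks or a cluster outside them. Its *balance* is its total weight, less $10(s-1)$ if it is a block. We must show that balances and bonuses total at least $\theta$. Call a block *weak* if its balance is below $\theta/2$, that is, if its weight is below $\eta=10,20,35,50$ respectively. All weights are positive, so we are done if no block is weak.

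A whole cluster of size $y$ has weight $y(y-1)$. A cut cluster has weight at least $\eta$. For $n_i>s$ this follows from (6), which even gives $w_i\ge n_i(n_i-1)+10(s-1)$. Otherwise it follows from concavity, with $\phi(2)=20s-38$ and $\phi(s-1)=(s-1)(s+8)$.

So weak blocks consist of whole clusters, all of size at least $s$. Using $d\ge3$ and the minimality of blocks, the complete list is as follows.

| $s$ | Uniform | Single | Mixed |
|---|---|---|---|
| 2 | $b/2$ twos, $b=4,6,8$ | none | $\{3,2\}$, $b=5$ |
| 3 | $\{3,3\}$, $b=6$; $\{3,3,3\}$, $b=5,9$ | $\{4\}$, $b=4$ | $\{4,3\}$, $b=7$ |
| 4 | $\{4,4\}$, $b=8$ | $\{5\}$, $b=5$; $\{6\}$, $b=6$ | $\{5,4\}$, $b=9$ |
| 5 | $\{5,5\}$, $b=4,10$ | $\{6\}$, $b=6$; $\{7\}$, $b=4,7$ | none |

*1) Uniform blocks.* Suppose one occurs, with $\ell$ clusters and $\ell s=\tau d+1$. Removing it leaves a $(t-\tau)$-profile. To contradict the minimality of $t$, it suffices to prove
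$$D:=2\bigl(A(t)-A(t-\tau)\bigr)\ge\tfrac9{10}\,\ell s(s-1).$$
At time $t-\tau$, let the pointer be at record $x'$ of an entity of size $n\ge s$. Let $a'$ of the next $\tau$ steps be full. The pointer advances by $\ell s-1+a'\ge s$, so it leaves this entity. It passes only entities of size at least $s$, and hence
$$D\ge(s-1)(\ell s-1+a')+(n-x')(n+x'-s)-x(s-x).$$
The middle term is at least $s-1$, and at least $s+1$ if $n>s$. So if $n>s$ or $a'\ge1$, then
$$D\ge\ell s(s-1)+\min\{2,s-1\}-\lfloor s^2/4\rfloor.$$
The shortfall is $0,0,2,4$ for $s=2,3,4,5$, which is at most $\ell s(s-1)/10$.

Now let $n=s$ and $a'=0$, so that all entities passed have size $s$.

- If $\ell s=b$, rule (P) would have applied, which is impossible.
- If $(s,b)=(3,5)$, the position within an entity advances by $1$ modulo $3$. One of the two steps would be full, which is impossible.
- If $(s,b)=(5,4)$, it advances by $3$ modulo $5$. The only three steps avoiding $0$ are $3\to1\to4\to2$, and they give $D=36$, as required.

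So no uniform weak block occurs. By the table, single and mixed weak blocks cannot occur together.

*2) Single blocks.* These are head entities of one exact size $\sigma\in\{s+1,s+2\}$. If such an entity is marked, its bonus raises its balance to $\sigma(\sigma-1)\ge\theta/2$. Since $\sigma=b$ or $d=3$, Lemma III.1 leaves at most one unmarked. Suppose there is one.

Then there is a non-exact entity of size $n>\sigma$. If it is cut or lies outside the blocks, its unit has balance at least $n(n-1)$. Otherwise it shares its block with a partner.

If $\sigma=s+1$, then $s\equiv0$. By minimality of the block, the partner is cut or has size at least $s+2$. Its weight is thus at least $10(s-1)$. So in every case the unit has balance at least $(s+2)(s+1)\ge\theta+10$, while the unmarked block has balance at least $-10$.

If $\sigma=s+2$, then $s\in\{4,5\}$ and the unmarked block has nonnegative balance. The unit has balance at least $(s+3)(s+2)+s(s-1)-10(s-1)$. This is $24$ or $36$, which exceeds $\theta$.

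*3) Mixed blocks.* Here $b=2s+1$. Let $q$ entities have size $s+1$. There are at most $q$ mixed blocks.

For $b=5$, each has balance $-2$, and $\theta=0$. An entity of size $3$ raises the offset by one unless it is marked, so $a\ge\lfloor q/3\rfloor$. The bonuses cover $2q$ if $q\ge3$. If $q\le2$, any entity of size at least $4$ suffices, as its unit has balance at least $12+2-10=4$. If there is none, every block has odd total and so contains a cluster of size $3$. Then $\nu\ge2$ forces the sizes to begin $3,3,2,2$, and (O2) supplies two marks.

For $b=7$, each has balance $-2$, and $\theta=0$. An entity of size $4$ raises the offset by $2$ modulo $6$ unless it is marked. So the offset is $0$ after at most two such entities. If (O3) was triggered, all remaining entities of size $4$ were paired, because the pointer now rests in an entity of size $3$. Hence $a\ge\max\{1,q-2\}$ and $20a\ge2q$. If it was not triggered, then $q\le2$ and some entity has size at least $5$. Its unit has balance at least $20+6-20=6>2q$.

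For $b=9$, each has balance $2$, and $\theta=10$. Any bonus suffices. So does any other unit: a cluster has weight at least $12$, and the only block of weight below $40$ is the whole pair $\{5,4\}$. We are left with $a=0$ and a profile made of exactly $q$ mixed blocks, where $2\le q\le4$. The last term of (5) vanishes unless $x=2$. By (3), $x\equiv1-q\pmod4$, so $q=3$. The sizes then begin $5,5,5,4,4,4$, and (O2) contradicts $a=0$.

No counterexample exists. This proves Theorem IV.1 and completes the proof of Theorem II.1. ∎

## V. Related work

**Progressive ER with an oracle.** Pay-as-you-go ER was developed in [3]. Firmani, Saha and Srivastava [2] study progressive recall with pairwise queries and use the largest-first benchmark. The batched model, $b$-optimality and the divisibility condition are due to Balzotti et al. [1], the work closest to ours. Queries on several records also appear in [4], [5] and [6]. Black, Mazumdar and Saha [7] bound the number of subset queries needed to learn an unknown partition completely, which is a different objective.

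**Windows and fragmentation.** Sliding windows are classical in ER [8]. Our rule (W) is essentially Next-Fit for bin packing with size-increasing fragmentation, studied by Menakerman and Rom [9]. The repeated record plays the part of a fragment header. Decomposing a packing into connected chains, as in Lemma II.1 and Theorem II.2, is a standard idea in that area [10], [11]. Those works optimize a complete packing, whereas we control a quadratic objective on every prefix.

**Incremental maximization.** Comparing one ordering with the optimum at each budget is the usual criterion in incremental maximization; see Bernstein, Disser and Groß [12]. Inequality (5) uses Lagrangian relaxation, and the charging follows the weight-function method of bin packing.

## VI. Conclusions

With an error-free oracle and known entities, dropping the divisibility condition costs at most one tenth of the optimal recall at any budget, and this bound is attained. For large batches the unavoidable worst-case loss is $2/b-\Theta(b^{-3/2})$. Scan therefore gives a reference curve with a proven guarantee on any labeled dataset.

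We have not determined $\rho_b$ exactly outside $b\in\{2,3,7\}$, nor the constant in the $b^{-3/2}$ term. Algorithms that see only similarity scores are outside the scope of these guarantees.
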